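# Stable Selection of Enlarged Eigenspaces: a Fourth-Root Davis–Kahan Theorem without an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an eigengap, the top-$L$ eigenspace of a covariance matrix cannot be estimated, but it can be covered by an enlarged eigenspace. Covering does not give agreement: two machines with almost equal covariance matrices may report enlarged eigenspaces that are far apart. We ask how stably an enlarged eigenspace can be chosen, in spectral norm, when the machines share a random seed. If the enlarged eigenspace has dimension at most $S$, we show that a Davis–Kahan inequality holds in expectation with no eigengap, and that its best constant is $S^{1/4}$ up to logarithmic factors. Every rule that returns a span of eigenvectors has a constant of order at least $S$. The upper bound combines a randomized range finder with a Cauchy matrix perturbation. The lower bound holds for all rules and comes from a topological obstruction.

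## 1 Introduction

When data are spread over many machines, principal component analysis (PCA) is often used to find a subspace that all machines can share. Each machine sees a slightly different covariance matrix, so the subspace must depend stably on that matrix. Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. If $\lambda_{L+1}\le(1-\delta)\lambda_L$, the theorem of Davis and Kahan (1970) shows that the top-$L$ eigenprojector $P$ satisfies
$$
\|P(\Sigma)-P(\Sigma')\|\le C\,\frac{\|\Sigma-\Sigma'\|}{\delta\lambda_L}\tag{1}
$$
in spectral norm; see also Yu, Wang and Samworth (2015). The distributed methods of Fan et al. (2019) and Li, Zhang and Zhou (2025) are analyzed under such a gap.

Chen, Lee, Li and Yang (2022) removed the gap by enlarging the target to the span $U_{>(1-\delta)\lambda_L}$ of all eigenvectors with eigenvalue above $(1-\delta)\lambda_L$. Their estimator nearly covers the top-$L$ population eigenspace. This guarantee, like the gap-free Wedin theorem of Allen-Zhu and Li (2016) behind it, says that one subspace nearly contains another. It does not say that two subspaces are close. Indeed, the enlarged eigenspace jumps whenever an eigenvalue crosses the threshold.

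There is room to avoid these jumps. Any subspace $V$ with
$$
U_{\ge\lambda_L}\ \subseteq\ V\ \subseteq\ U_{>(1-\delta)\lambda_L}\tag{2}
$$
covers the target and contains no direction of small variance. This leads to our question. *Can $V$ be chosen so that (1) holds with no eigengap, and with what constant?*

A deterministic choice cannot work, because its dimension must jump somewhere. We therefore give the machines a common random seed and take the expectation in (1). Let $S$ bound the dimension of the larger space in (2). We prove matching bounds, up to logarithms.

* One rule satisfies (2) exactly and (1) with constant $CS^{1/4}\log^4S$, in every ambient dimension (Theorem 3.5).
* No rule has a constant below $c(S/\log S)^{1/4}$ (Theorem 3.7).

The usual remedies are to cut the spectrum at its largest gap, or at a random threshold as in Connes (1976). These return spans of eigenvectors, and all such rules have a constant of order at least $S$ (Proposition 3.8). The fourth root also cannot be read off from a Frobenius-norm estimate, since converting even a dimension-free one costs $\sqrt S$.

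Our notion of stability is the Lipschitz continuity under shared randomness of Kumabe and Yoshida (2023). For the related problem of choosing a nearly maximal coordinate of a vector, Epasto et al. (2020) showed that the price of stability is logarithmic. Recent work on gap-free PCA studies the accuracy of one output (Gu et al., 2026) or the sample cost of exact replicability (arXiv:2612.46744). Subspaces as in (2) are finite-dimensional versions of the spectral sections of Melrose and Piazza (1997), who identified the topological obstruction to choosing them continuously. We have found no published study of the best spectral-norm constant for a random choice.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Projectors are orthogonal. The spectral projector of a symmetric matrix $A$ on $[x,\infty)$ is $\Pi_{\ge x}(A)$, and similarly for other intervals. A dot denotes a directional derivative. The letters $C,c$ denote positive universal constants that may change between lines.

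### 1.2 Paper organization

Section 2 defines the problem and gives the algorithm. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2 Problem Setups

Fix $\delta\in(0,1)$ and integers $8\le S\le d$ and $1\le L\le S/2$. Let $\mathcal M$ be the set of positive semidefinite $d\times d$ matrices with $\lambda_L>0$ and with at most $S$ eigenvalues above $(1-\delta)\lambda_L$. No condition is placed on consecutive eigenvalues.

**Definition 2.1.** A *rule* assigns to each $\Sigma\in\mathcal M$ a projector $P(\Sigma)$, jointly measurable in $\Sigma$ and a random seed, whose range satisfies (2) almost surely. Its *constant* is the least $\Lambda$ such that, with the same seed for both inputs,
$$
\mathbb E\|P(\Sigma)-P(\Sigma')\|\le\Lambda\,\frac{\|\Sigma-\Sigma'\|}{\delta\lambda_L(\Sigma)}\qquad\text{for all }\Sigma,\Sigma'\in\mathcal M .
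$$

It is convenient to map the interval $((1-\delta)\lambda_L,\lambda_L)$ to $(-1,1)$. A *normalized rule with constant $\Lambda$*, on a set of symmetric matrices, satisfies
$$
\Pi_{\ge1}(A)\preceq P(A)\preceq\Pi_{>-1}(A)\ \text{ a.s.},\qquad \mathbb E\|P(A)-P(A')\|\le\Lambda\|A-A'\|.
$$

A random embedding will reduce the problem to matrices of size $p=O(S)$ with $\|A\|\le2$. We may assume that $p$ exceeds any given universal constant. Put $\beta=100\log p$.

The algorithm first picks a threshold. Let $a_1,\dots,a_p$ be the eigenvalues of $A$, and add a dummy value $a_0=0$. With $\vartheta(x)=\frac2\pi\arctan e^x$, define
$$
N_A(t)=\sum_{i=0}^p\vartheta\big(\beta(a_i-t)\big),\qquad v_A(t)=\sum_{i=0}^p\operatorname{sech}\big(\beta(a_i-t)\big)=-\frac{\pi}{\beta}N_A'(t).
$$
These are soft counts of the eigenvalues above $t$ and near $t$. Let $t_A:(0,p+1)\to\mathbb R$ be the inverse of $N_A$. Set
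$$
h_A(t)=v_A(t)e^{-\beta|t|/4},\qquad q_A(t)=\Big(\frac{h_A(t)}{\max h_A}-\frac12\Big)_+ .
$$
Let $\mu_A$ be the law of $N_A(t)$ when $t$ has density proportional to $q_A$. This weighting is modeled on the exponential mechanism of McSherry and Talwar (2007).

A *Cauchy matrix* is the real symmetric matrix $\Gamma=(\operatorname{Im}U)(\operatorname{Re}U)^{-1}$, where $U$ is Haar unitary.

> **Algorithm 1 (Approximate selection).**
>
> **Input:** a symmetric $p\times p$ matrix $A$ with $\|A\|\le2$.
>
> **Seed:** a $p\times p$ standard Gaussian matrix $G$, a Cauchy matrix $\Gamma$, a uniform $\tau\in[1,2]$, and a sequence for rejection sampling, all independent.
>
> 1. Draw $\zeta\sim\mu_A$ by rejection sampling. Put $t=t_A(\zeta)$ and $X=\beta(A-tI)$.
> 2. *Crowded case:* if $v_A(t)\ge\tau\beta\sqrt p$, let $Z$ be the projector onto the span of the first $\lfloor\zeta\rfloor$ columns of $e^{X/2}G$.
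> 3. *Sparse case:* otherwise put $\varphi=(\operatorname{sech}X)^{1/2}$, $B=\tanh X+\varphi\Gamma\varphi$ and
> $$Z=\frac I2+\frac1\pi\int_{p^{-2}}^{p^2}\operatorname{Re}(B+\mathrm i\eta I)^{-1}\,d\eta .$$
>
> **Output:** $Z(A)=Z$.

In both cases $0\preceq Z\preceq I$. In the sparse case $Z$ is a smoothed version of $\Pi_{>0}(B)$.

**Remark 2.2.** Suppose that about $w$ eigenvalues lie near the threshold. Step 2 is a randomized range finder (Halko, Martinsson and Tropp, 2011), and its sensitivity will be about $\sqrt{p/w}$. The sensitivity of Step 3 will be about $\sqrt w$. The two balance at $p^{1/4}$. It matters that nearby inputs share the soft rank $\zeta$ and not the threshold $t$. This prevents a perturbation from pushing many eigenvalues across the threshold in the same direction.

## 3 Theoretical Properties

### 3.1 A rule with a fourth-root constant

For a symmetric matrix $X$ with eigenvalues $x_i$, write $w=\sum_{i=1}^pe^{-|x_i|}$. The first lemma describes Step 1.

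**Lemma 3.1.** In Algorithm 1, $|t|\le1/4$. Two inputs $A,A'$ lead to different values of $\zeta$, or to different cases, with probability at most $C\beta^2\|A-A'\|$.

Now fix the value $\zeta$ drawn for $A$, and let $\|A'-A\|\le1/\beta$. Then $X=\beta(A'-t_{A'}(\zeta)I)$ satisfies
$$
\|X\|\le3\beta,\qquad\sum_ie^{-|x_i|/2}\le C(1+w),\qquad\Big|\zeta-\sum_i\vartheta(x_i)\Big|\le1.\tag{3}
$$
Moreover, $w\ge c\beta\sqrt p$ if $A$ is in the crowded case, and $w\le C\beta\sqrt p$ otherwise. The derivative of $X$ with respect to $A'$, in a direction of spectral norm one, has the form $2\beta E$ with
$$
\|E\|\le1,\qquad|\operatorname{tr}(E\operatorname{sech}X)|\le1.\tag{4}
$$

The next two lemmas treat $Z$ as a function of $X$, for fixed $\zeta$. Call $Z$ *$\epsilon$-accurate for* $(\Pi_+,\Pi_-)$ if
$$
\max\big\{\|Z^2-Z\|,\ \|(I-Z)\Pi_+\|,\ \|Z\Pi_-\|\big\}\le\epsilon .
$$

**Lemma 3.2 (Crowded case).** Assume (3) and $w\ge c\beta\sqrt p$, and let $\dot X=E$ with $\|E\|\le1$. The matrix of Step 2 satisfies
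$$\mathbb E\|\dot Z\|\le C\beta\sqrt{p/w}.$$
With probability at least $1/2$, it is $(C/p)$-accurate for $(\Pi_{\ge\beta/2}(X),\Pi_{\le-\beta/2}(X))$.

**Lemma 3.3 (Sparse case).** Assume (3), and let $\dot X=E$ satisfy (4). The matrix of Step 3 satisfies
$$\mathbb E\|\dot Z\|\le C\beta^2(1+\sqrt w).$$
It has the same accuracy guarantee as in Lemma 3.2.

An approximate selection can be made exact at the cost of a constant factor.

**Lemma 3.4.** There is a universal $\epsilon_0>0$ with the following property. Let $Z(A)$, $A\in\mathcal D$, be random symmetric matrices with $\mathbb E\|Z(A)\|\le C$ and $\mathbb E\|Z(A)-Z(A')\|\le\Lambda\|A-A'\|$. Suppose that each $Z(A)$ is $\epsilon_0$-accurate for $(\Pi_{\ge3/4}(A),\Pi_{\le-3/4}(A))$ with probability at least $1/2$. Then $\mathcal D$ admits a normalized rule with constant $C(1+\Lambda)$.

These four lemmas give the upper bound.

**Theorem 3.5.** There is a rule on $\mathcal M$ such that
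$$
\mathbb E\|P(\Sigma)-P(\Sigma')\|\le C\,S^{1/4}\log^4S\;\frac{\|\Sigma-\Sigma'\|}{\delta\lambda_L(\Sigma)}\qquad\text{for all }\Sigma,\Sigma'\in\mathcal M.
$$
It uses only the eigenpairs of $\Sigma$ with eigenvalue above $(1-\delta)\lambda_L$.

Once the seed is drawn, $P(\Sigma)$ is a well-defined population parameter whose range contains the top-$L$ eigenspace. Every machine can estimate this same parameter without communicating.

**Corollary 3.6.** Let $\Sigma\in\mathcal M$ have at most $S$ eigenvalues above $(1-2\delta)\lambda_L$. Let $\widehat\Sigma_k$ be the sample covariance matrix on machine $k$, independent of the seed, and set $P=0$ outside $\mathcal M$. Then
$$
\mathbb E\|P(\widehat\Sigma_k)-P(\Sigma)\|\le C\,S^{1/4}\log^4S\;\frac{\mathbb E\|\widehat\Sigma_k-\Sigma\|}{\delta\lambda_L}.
$$

For $m\ge r=\operatorname{tr}\Sigma/\lambda_1$ centered Gaussian samples, the last expectation is at most $C\lambda_1\sqrt{r/m}$ (Koltchinskii and Lounici, 2017).

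### 3.2 Lower bounds

The exponent $1/4$ cannot be improved.

**Theorem 3.7.** Every rule on $\mathcal M$ has constant at least $c\,(S/\log S)^{1/4}$.

The proof uses a direct sum of many $2\times2$ blocks. An eigenvector of one block changes sign when the block travels around a degenerate point (Herzberg and Longuet-Higgins, 1963). A rule must either break down somewhere inside the loop, or cancel the sign change by twisting its choice in the other blocks. If $w$ blocks are near degeneracy, these options cost about $\sqrt{w/\log S}$ and $\sqrt{S/w}$. They correspond to the two cases of Algorithm 1.

To approach this bound, a rule has to mix eigenvectors.

**Proposition 3.8.** If $P(\Sigma)$ commutes with $\Sigma$ almost surely for every $\Sigma\in\mathcal M$, then the constant of the rule is at least $(S-L-1)/2$.

## 4 Discussions and Future Work

Enlargement and a shared seed together replace the eigengap in the Davis–Kahan theorem, at a price of $S^{1/4}$ up to logarithms. We have not determined the correct power of the logarithm. The constants in the construction are not tuned for practice, and we report no experiments.

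Theorem 3.7 concerns worst-case pairs of matrices. Gaussian sampling noise is far from worst-case, so Corollary 3.6 may be improvable in that model. It would also be interesting to find the exponent for the other Schatten norms, and for complex Hermitian matrices, where our orientation argument does not apply directly.

## Appendix A: Proofs

### A.1 Technical lemmas

Besides Weyl's inequality and standard bounds for Gaussian vectors and matrices, we use four known facts.

**(F1)** If $f'$ is a Schwartz function, then $\|f(A)-f(A')\|\le C_f\|A-A'\|$ for symmetric matrices of any size (Aleksandrov and Peller, 2016).

**(F2)** Let $G,h,h'$ have independent standard Gaussian entries. Let $z$ range over the unit sphere and $u$ over a compact set, and let $\psi$ be continuous. Gordon's inequality, in the form of Thrampoulidis, Oymak and Hassibi (2015), states that
$$
\mathbb P\Big(\min_z\max_u\,[u^\top Gz-\psi(z)]<0\Big)\le2\,\mathbb P\Big(\min_z\max_u\,[h^\top u+|u|\,h'^\top z-\psi(z)]\le0\Big).
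$$

**(F3)** Let $\epsilon_i,\epsilon_i'$ be independent signs. If $u_i,v_i$ are the columns of $p\times p$ matrices $U,V$, then (Tropp, 2015, Theorem 4.1.1)
$$
\mathbb E\Big\|\sum_i\epsilon_iu_iv_i^\top\Big\|\le C\sqrt{\log p}\,\big(\|U\|\max_i|v_i|+\|V\|\max_i|u_i|\big).
$$
In a Hilbert space, the $L^q$ norm of $|\sum\epsilon_iu_i|$, $q\ge1$, lies between $c$ and $C\sqrt q$ times $(\sum|u_i|^2)^{1/2}$. In any normed space,
$$\mathbb E\Big\|\sum_{i\ne j}\epsilon_i\epsilon_jM_{ij}\Big\|\le C\,\mathbb E\Big\|\sum_{i\ne j}\epsilon_i\epsilon_j'M_{ij}\Big\|.$$
These are the Kahane–Khintchine and decoupling inequalities (de la Peña and Giné, 1999).

**(F4)** A $C^1$ function $f$ on a planar disc $D$, with mean $\bar f$, satisfies
$$|f(z)-\bar f|\le C\int_D\frac{|\nabla f(y)|}{|z-y|}\,dy$$
(Gilbarg and Trudinger, 2001, Lemma 7.16).

The following properties of Cauchy matrices are classical; see Brouwer (1995).

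**Lemma A.1.** The law of $\Gamma$ is invariant under orthogonal conjugation and under
$$\Gamma\mapsto(\sin\theta+\cos\theta\,\Gamma)(\cos\theta-\sin\theta\,\Gamma)^{-1}$$
for any real symmetric $\theta$. Both $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ exceed $x$ with probability at most $p/x$. If $\Theta$ is diagonal with $\operatorname{Im}\Theta\succ0$, then $\mathbb E(\Gamma+\Theta)^{-1}=(\mathrm iI+\Theta)^{-1}$.

*Proof.* The two maps correspond to $U\mapsto OU$ and $U\mapsto e^{\mathrm i\theta}U$. A scalar $\theta$ multiplies $W=e^{2\mathrm i\arctan\Gamma}$ by $e^{2\mathrm i\theta}$. Hence the mean eigenvalue distribution of $\Gamma$ is standard Cauchy, which gives the tail bounds.

For $|u|<1$, the matrix $\Gamma(u)=\mathrm i(I-uW)(I+uW)^{-1}$ has positive imaginary part. So $(\Gamma(u)+\Theta)^{-1}$ is bounded and analytic in $u$. For $|u|=1$, the matrix $\Gamma(u)$ has the law of $\Gamma$. The mean value property and $\Gamma(0)=\mathrm iI$ give the last claim. ∎

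The next lemma says that traceless matrices couple resonant eigenvectors only weakly. Such statements are known as eigenstate thermalization (Cipolloni, Erdős and Schröder, 2021). The version we need follows from Harnack's inequality. Hyperbolic distances refer to the metric $|dz|/\operatorname{Im}z$ on the upper half-plane.

**Lemma A.2.** Let $\Theta$ be as above and $M=-\operatorname{Im}(\Gamma+\Theta)^{-1}\succ0$. For real matrices $F$, define the seminorm $\mathcal N(F)=\mathbb E\|M^{1/2}FM^{1/2}\|_F$.

(a) $\mathbb EM\preceq I$. If $F$ is diagonal, then $\mathcal N(F)\le\sum_i|F_{ii}|$.

(b) Let the index sets $\mathcal I,\mathcal J$ be equal or disjoint, and let $F$ be traceless and supported on $\mathcal I\times\mathcal J$. Suppose that each of the sets $\{\Theta_{ii}\}_{i\in\mathcal I}$ and $\{\Theta_{jj}\}_{j\in\mathcal J}$ lies in a hyperbolic ball of radius $\rho>0$. Then $\mathcal N(F)\le\sqrt2\,e^\rho\|F\|_F$.

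*Proof.* (a) By Lemma A.1, $\mathbb EM=-\operatorname{Im}(\mathrm iI+\Theta)^{-1}\preceq I$. Also $\mathcal N(e_ie_i^\top)=\mathbb EM_{ii}\le1$.

(b) Replace the entries of $\Theta$ on $\mathcal I$ and on $\mathcal J$ by the centers of the respective balls. Call the result $\Theta^0$, and define $M^0$ from it. Using one Möbius map per coordinate, we obtain an analytic family $\Theta(u)$, $|u|<1$, with positive imaginary part, such that $\Theta(0)=\Theta^0$ and $\Theta(\tanh\frac\rho2)=\Theta$.

For real $y\neq0$, the function $-\operatorname{Im}y^\top(\Gamma+\Theta(u))^{-1}y$ is positive and harmonic. Harnack's inequality gives $M\preceq e^\rho M^0$. The quantity $\|M^{1/2}FM^{1/2}\|_F^2=\operatorname{tr}(F^\top MFM)$ is monotone in $M$, so it suffices to treat $M^0$.

The law of $M^0$ is invariant under orthogonal conjugation within $\mathcal I$ and within $\mathcal J$. Let $m_{\mathcal I},m_{\mathcal J}$ be the averages of its diagonal entries over these sets. If the sets are disjoint, the average of $\operatorname{tr}(F^\top M^0FM^0)$ over these conjugations equals $\|F\|_F^2\,m_{\mathcal I}m_{\mathcal J}$.

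If the sets are equal, diagonalize the block of $M^0$ on $\mathcal I$. For a Haar orthonormal basis $(y_a)$ and traceless $F$,
$$\mathbb E(y_a^\top Fy_b)^2\le2\|F\|_F^2/|\mathcal I|^2\qquad\text{for all }a,b.$$
For $a\ne b$ this follows from symmetry, and for $a=b$ from the fourth moments of the sphere. So the average is at most $2\|F\|_F^2\,m_{\mathcal I}^2$.

In both cases we conclude by Jensen's inequality and $\mathbb E\sqrt{m_{\mathcal I}m_{\mathcal J}}\le1$, which follows from (a). ∎

### A.2 Proofs of the upper bound

#### Proof of Lemma 3.1

We may assume $\epsilon=\|A-A'\|\le1/\beta$. Weyl's inequality gives $N_{A'}(t+\epsilon)\le N_A(t)\le N_{A'}(t-\epsilon)$, so $|t_A(\zeta)-t_{A'}(\zeta)|\le\epsilon$. Since $\log\operatorname{sech}$ is 1-Lipschitz, the functions $\log v_A(t)$, $\log h_A(t)$ and $q_A(t)$ are $C\beta$-Lipschitz in $(A,t)$. As $\max q_A=1/2$, we get $\int q_A\ge c/\beta$.

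Suppose $q_A(t)>0$. Then $h_A(u)\le2h_A(t)$ for all $u$. Taking $u=0$ and using $v_A(0)\ge1$ gives
$$e^{\beta|t|/4}\le2v_A(t)\le2(p+1).$$
Hence $|t|\le1/4$ and $v_A(t)\ge1/2$.

Taking $u=t+j/\beta$ shows that at most $Cv_A(t)e^{|j|/4}$ eigenvalues of $\beta(A-tI)$ lie in $[j,j+1]$. Since $w\le v_A(t)\le1+2w$, this proves (3) and the bounds on $w$ when $A'=A$. Passing to $A'$ moves each $x_i$ by at most 2, which changes only the constants. The last inequality in (3) holds for every $A'$, because the dummy term lies in $(0,1)$.

The density of $\mu_A$ is proportional to $f_A=q_A(t_A)\,|t_A'|$, where $|t_A'|=\pi/(\beta v_A(t_A))$. The Lipschitz bounds give $|f_A-f_{A'}|\le C\beta\epsilon|t_A'|$, and both functions vanish unless $|t_A|\le1$. So the normalized densities are bounded by $C$ and differ by at most $C\beta^2\epsilon$ in $L^1$.

We use correlated sampling (Holenstein, 2007). From a shared sequence of uniform points in $(0,p+1)\times(0,C)$, take the first point under the graph of the density. The two inputs take different points with probability at most the $L^1$ distance. If $\zeta$ agrees, the two values of $\log v$ differ by at most $2\beta\epsilon$, so the cases differ with probability at most $C\beta\epsilon$.

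Finally, let $\|\dot A'\|=1$. Then $\dot X=\beta(\dot A'-\dot tI)$ with $|\dot t|\le1$. Differentiating $N_{A'}(t)=\zeta$ gives $\operatorname{tr}(\dot X\operatorname{sech}X)=\beta\dot t\operatorname{sech}(\beta t)$. This proves (4). ∎

#### Proof of Lemma 3.2

By rotation invariance, take $X$ diagonal. Put $k=\lfloor\zeta\rfloor$ and $g=e^{X/2}$, and let $G$ now denote the first $k$ columns of the seed matrix. Write $P=Z$, $Q=I-P$ and $T=G^\top g^2G$. Since $\vartheta(x)$ and $1-\vartheta(x)=\vartheta(-x)$ are both at least $e^{-|x|}/2$, we have $0<k<p$.

*Step 1: a lower bound on $T$.* We show that, for a fixed unit vector $e$, with probability at least $1-e^{-15\beta}$,
$$
T\succeq c\,(wI+k\,ee^\top).\tag{5}
$$
We may take $e=e_1$. Apply (F2) with $u$ ranging over $\{|g^{-1}u|\le1\}$, so that $\max_uu^\top Gz=|gGz|$.

Let $b_i=\min(1,e^{x_i})$. Then $b_i-\vartheta(x_i)\ge e^{-|x_i|}/3$, so $\sum b_i\ge k+w/3-2$. Because $w\ge c\beta\sqrt p$ is much larger than $\sqrt{p\beta}$, Bernstein's inequality gives, with probability at least $1-e^{-16\beta}$,
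$$
\alpha:=\sum b_ih_i^2\ge k+\frac w4,\qquad\sum e^{-|x_i|}h_i^2\le2w,\qquad|h'|^2\le k+\frac w8,\qquad|h_1'|\le C\sqrt\beta .
$$
On this event $u=(b_ih_i)_i/\sqrt{2w}$ is feasible, and $|u|^2\le\alpha/(2w)$. Every unit vector $z$ satisfies
$$
(h'^\top z)^2\le|h'|^2(1-z_1^2)+C\sqrt{p\beta}\le\alpha-\frac w{16}-kz_1^2 .
$$
Therefore
$$
h^\top u+|u|\,h'^\top z\ \ge\ \frac{\alpha-\sqrt\alpha\,|h'^\top z|}{\sqrt{2w}}\ \ge\ \frac{\alpha-(h'^\top z)^2}{2\sqrt{2w}}\ >\ c\sqrt{w+kz_1^2}.
$$
Taking the right side as $\psi(z)$ proves (5).

*Step 2: norms and columns.* Since $Pg^{-1}=gGT^{-1}G^\top$, (5) gives $\|Pg^{-1}\|\le C\|G\|/\sqrt w$. Column $j$ of $Pg^{-1}$ has squared length $y_j^\top T^{-1}y_j$, where $y_j$ is row $j$ of $G$.

Deleting that row decreases $T$, and it changes $w$ and $\sum b_i$ by at most one. So Step 1 applies to the remaining rows, with the independent direction $e=y_j/|y_j|$. This gives $y_j^\top T^{-1}y_j\le C|y_j|^2/(w+k)$.

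The range of $Q$ is $g^{-1}(\operatorname{ran}G)^\perp$. Hence $Q$ has the law that $P$ has for $-X$ and $p-k$. Altogether, outside an event of probability $e^{-10\beta}$,
$$
\|Pg^{-1}\|+\|Qg\|\le C\sqrt{p/w},\qquad\max_j\big(|Pg^{-1}e_j|+|Qge_j|\big)\le C.\tag{6}
$$
The first bound gives the accuracy claim, since $e^{-\beta/4}=p^{-25}$.

*Step 3: the derivative.* We have $\dot P=QHP+PH^\top Q$, where
$$H=\dot gg^{-1}=\int_0^{1/2}e^{sX}Ee^{-sX}ds.$$
As $\|H\|\le e^{3\beta}$, the event on which (6) fails contributes at most one to $\mathbb E\|\dot P\|$. The diagonal part of $E$ commutes with $X$ and also contributes at most one.

Let $E^\circ$ be the off-diagonal part, so $\|E^\circ\|\le2$. Fix $s\in[0,1/2]$, and put $U=Qe^{sX}$ and $V=Pe^{-sX}$. Since $e^{\pm2sX}\preceq I+g^{\pm2}$, on the event (6) both matrices have norm at most $C\sqrt{p/w}$ and columns of length at most $C$.

For a diagonal sign matrix $D$, the map $G\mapsto DG$ preserves the law of $G$ and the event (6). It turns $\|UE^\circ V^\top\|$ into $\|UDE^\circ DV^\top\|$. Average over $D$, and decouple by (F3), replacing the second $D$ by an independent copy $D'$.

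The matrix $VD'E^\circ$ has norm at most $C\sqrt{p/w}$. By the Kahane–Khintchine inequality with $q=\log p$, its longest column has expected length at most $C\sqrt{\log p}$. The first inequality in (F3) now gives
$$\mathbb E_{D,D'}\|UDE^\circ D'V^\top\|\le C\log p\,\sqrt{p/w}.$$
Integrating over $s$ finishes the proof. ∎

#### Proof of Lemma 3.3

Take $X$ diagonal and put $s=\tanh X$, so that $s^2+\varphi^4=I$. By Lemma A.1,
$$\Gamma'=(s+\varphi^2\Gamma)(\varphi^2-s\Gamma)^{-1}$$
is a Cauchy matrix. Substituting $\Gamma=\varphi^{-1}(B-s)\varphi^{-1}$ gives
$$
B^{-1}=s+\varphi\,\Gamma'^{-1}\varphi.\tag{7}
$$

*Step 1: accuracy.* With probability at least $0.9$, both $\|\Gamma\|$ and $\|\Gamma'^{-1}\|$ are at most $20p$. Then $\|B\|,\|B^{-1}\|\le21p$, so $\|Z-\Pi_{>0}(B)\|\le C/p$. For $\Pi_+=\Pi_{\ge\beta/2}(X)$ we also have
$$
\|\Pi_{\le0}(B)\Pi_+\|\le\|(B-I)\Pi_+\|\le Cpe^{-\beta/4}.
$$
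The same argument with opposite signs handles $\Pi_{\le-\beta/2}(X)$.

*Step 2: resolvent identities.* Fix $\eta>0$ and put
$$R=(B+\mathrm i\eta I)^{-1},\qquad J=BR,\qquad Y=\Gamma'^{-1}\varphi J.$$
The matrices $R,J$ are complex symmetric, and $\|J\|\le1$. By (7) and the definition of $B$,
$$
R=\varphi Y+sJ,\qquad\Gamma\varphi R=\varphi^3J-sY.\tag{8}
$$
The identity $J+\mathrm i\eta R=I$ becomes
$$
(\Gamma'+\Theta)Y=\varphi(I+\mathrm i\eta s)^{-1},\qquad\Theta=\mathrm i\eta\varphi^2(I+\mathrm i\eta s)^{-1}.
$$
Since $\operatorname{Im}\Theta=\eta\varphi^2(I+\eta^2s^2)^{-1}$, it follows that $YY^*=M/\eta$ with $M=-\operatorname{Im}(\Gamma'+\Theta)^{-1}$. In the notation of Lemma A.2, any fixed real matrices $F,H$ satisfy
$$
\mathbb E\|Y^\top FY\|_F=\mathcal N(F)/\eta,\qquad\mathbb E\|HY\|_F\le\|H\|_F/\sqrt\eta.\tag{9}
$$

By (F1), $\|\dot s\|\le C$. Also $\|\varphi\|_F^2\le2w$. As $\frac12\log\operatorname{sech}$ is $\frac12$-Lipschitz, the divided-difference formula gives $|\dot\varphi_{ij}|\le\frac12(\varphi_{ii}+\varphi_{jj})|E_{ij}|$. Hence $\|\dot\varphi\|_F^2\le2w$.

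Now differentiate the resolvent:
$$
-\dot R=R\dot sR+R\dot\varphi\,\Gamma\varphi R+(R\dot\varphi\,\Gamma\varphi R)^\top.\tag{10}
$$
For $\eta\ge1$, the bound $\|R\|\le1/\eta$, with (8) and (9), gives $\mathbb E\|\dot R\|\le C(1+\sqrt w)/\eta$.

For $\eta\le1$, substitute both identities (8) into (10):
$$
-\dot R=Y^\top FY+JHY+(JHY)^\top+JH_0J.
$$
Here
$$
F=\varphi\dot s\varphi-\varphi\dot\varphi s-s\dot\varphi\varphi,\qquad H=s\dot s\varphi-s\dot\varphi s+\varphi^3\dot\varphi\varphi,\qquad H_0=s\dot ss+s\dot\varphi\varphi^3+\varphi^3\dot\varphi s.
$$
These satisfy $\|F\|_F+\|H\|_F\le C\sqrt w$ and $\|H_0\|\le C(1+\sqrt w)$. A direct computation gives $F_{ii}=E_{ii}\operatorname{sech}x_i$, so $|\operatorname{tr}F|\le1$ by (4).

*Step 3: the quadratic term.* We claim that $\mathcal N(F)\le C\beta(1+\sqrt w)$ for $\eta\le1$. Note that $\Theta_{ii}$ is within hyperbolic distance $C$ of $\mathrm i\eta e^{-|x_i|}$. Split the indices into the shells $\mathcal I_j=\{i:j\le|x_i|<j+1\}$, $0\le j\le3\beta$, of sizes $n_j$.

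The off-diagonal part of $F$ is a sum of $O(\beta^2)$ traceless blocks, one for each pair of shells. Lemma A.2(b) applies to each with $\rho\le C$. By Cauchy–Schwarz, their total contribution is at most $C\beta\|F\|_F$.

It remains to treat the diagonal part. If $w<1$, it contributes at most 2 by Lemma A.2(a). Suppose $w\ge1$. By (3), there is a constant $\rho_0$ such that the indices with $|x_i|>\rho_0$ contribute at most $w/2$ to $w$. So $\mathcal I_*=\{i:|x_i|\le\rho_0\}$ has size $n_*\ge w/2$.

Let $\Pi_*$ be the coordinate projector of $\mathcal I_*$, and let $D_j$ be the diagonal part of $F$ on $\mathcal I_j$. The matrix $D_j-(\operatorname{tr}D_j/n_*)\Pi_*$ is traceless and supported on $\mathcal I_j\cup\mathcal I_*$. Its Frobenius norm is at most $Ce^{-j}(\sqrt{n_j}+n_j/\sqrt w)$. Lemma A.2(b) applies to it with $\rho=j/2+C$. By (3) and Cauchy–Schwarz, these matrices contribute at most
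$$
C\sum_je^{-j/2}\Big(\sqrt{n_j}+\frac{n_j}{\sqrt w}\Big)\le C\sqrt w .
$$
The remainder $(\operatorname{tr}F/n_*)\Pi_*$ contributes at most $|\operatorname{tr}F|\le1$ by Lemma A.2(a). This proves the claim.

Thus $\mathbb E\|\dot R\|\le C\beta(1+\sqrt w)/\eta$ for all $\eta>0$. Integrating over $[p^{-2},p^2]$ finishes the proof. ∎

#### Proof of Lemma 3.4

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-3/4,3/4]$ and to 0 outside $(-1,1)$. Put $\chi_+=(1-\chi_0^2)\mathbf 1_{(0,\infty)}$ and
$$
\widetilde Z(A)=\chi_+(A)+\chi_0(A)Z(A)\chi_0(A).
$$
This matrix is the identity on the range of $\Pi_{\ge1}(A)$ and zero on the range of $\Pi_{\le-1}(A)$. By (F1),
$$\Delta:=\mathbb E\|\widetilde Z(A)-\widetilde Z(A')\|\le C(1+\Lambda)\|A-A'\|.$$

Let $\Pi_\pm$ be the two projectors in the hypothesis, and $\Pi_0=I-\Pi_+-\Pi_-$. An $\epsilon_0$-accurate $Z$ is within $C\epsilon_0$ of $\Pi_++\Pi_0Z\Pi_0$, and the map $Z\mapsto\widetilde Z$ fixes the latter matrix. So $\|\widetilde Z-Z\|\le C\epsilon_0$. Let $b(A)$ be the largest distance of an eigenvalue of $\widetilde Z(A)$ from $\{0,1\}$. For small $\epsilon_0$, we have $b(A)\le1/8$ with probability at least $1/2$.

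Take independent copies $\widetilde Z_j$ and independent uniform thresholds $\theta_j\in[1/8,1/4]$. Output $\Pi_{>1/2}(\widetilde Z_j(A))$ for the first $j$ with $b_j(A)\le\theta_j$. This projector satisfies the required inclusions.

Both inputs reach round $j$ with probability at most $2^{1-j}$. In that round, exactly one of them stops with probability at most $8\Delta$, by Weyl's inequality. If both stop, the $\sin\Theta$ theorem bounds the distance between the outputs by $2\|\widetilde Z_j(A)-\widetilde Z_j(A')\|$. Summing over $j$ gives an expected distance of at most $20\Delta$. ∎

#### Proof of Theorem 3.5

Fix a smooth nondecreasing $\kappa:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and is constant on each side of $[-2,2]$.

*Step 1: matrices of size $p$.* Let $\|A\|,\|A'\|\le2$ and $\epsilon=\|A-A'\|\le1/\beta$. When the two inputs share $\zeta$ and the case, integrate $\dot Z$ along the segment between them. The choices of $\zeta$ and of the case are independent of $G$ and $\Gamma$. So Lemmas 3.1–3.3 give
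$$
\mathbb E\|Z(A)-Z(A')\|\le C\beta^2\epsilon+C\beta\epsilon\,\big(\beta^{1/2}+\beta^{5/2}\big)p^{1/4}\le C\beta^4p^{1/4}\epsilon .
$$
Subdividing the segment removes the restriction on $\epsilon$.

Since $|t|\le1/4$, eigenvalues of $A$ beyond $\pm3/4$ correspond to eigenvalues of $X$ beyond $\pm\beta/2$. So Lemma 3.4 applies. Composing with $\kappa$ gives a normalized rule $P_p$ on all symmetric $p\times p$ matrices, with constant $Cp^{1/4}\log^4p$.

*Step 2: reduction of the dimension.* Let $\mathcal D$ consist of the symmetric $d\times d$ matrices with at most $S$ eigenvalues above $-1$. Choose smooth nondecreasing functions $f$ and $\chi$ that rise from 0 to 1 on $[-3/4,3/4]$ and on $[-1,-3/4]$, respectively. Let $\Omega$ be a $p\times d$ matrix with independent $N(0,1/p)$ entries, independent of $P_p$. Define
$$
W=\Omega\chi(A),\qquad P'=P_p\big(6Wf(A)W^\top-3I\big),\qquad Z(A)=W^\top P'W .
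$$
Given a small constant $\epsilon>0$, take $p=\lceil CS/\epsilon^2\rceil$. Since $\chi(A)$ has rank at most $S$, we have $\|W^\top W-\chi(A)^2\|\le\epsilon$ with probability at least $1/2$. We check accuracy on this event.

Every unit vector in the range of $P'$ has the form $Wy$ with $y\in\operatorname{ran}f(A)$. For such $y$ we have $\chi(A)y=y$, so $W^\top Wy=y+O(\epsilon)$. Hence $P'WW^\top P'=P'+O(\epsilon)$ and $\Pi_{\le-3/4}(A)W^\top P'=O(\epsilon)$. This gives $Z^2=Z+O(\epsilon)$ and $Z\Pi_{\le-3/4}(A)=O(\epsilon)$.

If $y$ is a unit vector in the range of $\Pi_{\ge3/4}(A)$, then $Wf(A)W^\top Wy=Wy+O(\epsilon)$. The range of $P'$ contains the spectral subspace of $Wf(A)W^\top$ on $[2/3,\infty)$. Hence $P'Wy=Wy+O(\epsilon)$ and $Zy=y+O(\epsilon)$.

For two inputs in $\mathcal D$, only the restriction of $\Omega$ to a fixed subspace of dimension at most $2S$ matters. Its norm has a bounded fourth moment. So $\mathbb E\|Z(A)\|\le C$. By (F1) and Step 1, applied conditionally on $\Omega$,
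$$\mathbb E\|Z(A)-Z(A')\|\le CS^{1/4}\log^4S\,\|A-A'\|.$$
Lemma 3.4 gives a normalized rule on $\mathcal D$ with a constant of the same order.

*Step 3: covariance matrices.* Apply this rule to
$$A(\Sigma)=\kappa\Big(I+\frac2\delta\Big(\frac\Sigma{\lambda_L}-I\Big)\Big)\in\mathcal D.$$
The output satisfies (2). It remains to show that $\|A(\Sigma)-A(\Sigma')\|\le C\epsilon$, where now $\epsilon=\|\Sigma-\Sigma'\|/(\delta\lambda_L(\Sigma))$.

As $\kappa$ is bounded, we may assume $\epsilon\le1/2$. Changing $\Sigma$ with $\lambda_L$ held fixed costs $C\epsilon$ by (F1). For $x\ge0$, the derivative of $\kappa(1+\frac2\delta(x/\lambda-1))$ in $\lambda$ is at most $C/(\delta\lambda)$ in absolute value. By Weyl's inequality, changing $\lambda_L$ therefore also costs $C\epsilon$.

Finally, $f,\chi,\chi_0,\chi_+$ all vanish on $(-\infty,-1]$. So only the stated eigenpairs are used. ∎

#### Proof of Corollary 3.6

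If $\|\widehat\Sigma_k-\Sigma\|\le\delta\lambda_L/2$, Weyl's inequality and $1-3\delta/2\le(1-\delta)(1-\delta/2)$ show that $\widehat\Sigma_k\in\mathcal M$. Theorem 3.5 then applies conditionally on the data. Otherwise the error is at most $1\le2\|\widehat\Sigma_k-\Sigma\|/(\delta\lambda_L)$. ∎

### A.3 Proofs of the lower bounds

Let $A$ be symmetric of size at most $S-L$, with $\|A\|\le1$. The $d\times d$ matrix
$$\Sigma=\Big(1-\frac\delta2\Big)I+\frac\delta2\,\big(I_L\oplus A\oplus(-I)\big)$$
lies in $\mathcal M$ and has $\lambda_L=1$. By (2), any rule returns $I_L\oplus P(A)\oplus0$ on it. So a rule with constant $2\Lambda$ induces a normalized rule with constant $\Lambda$ on these matrices $A$. We bound this $\Lambda$ from below. Comparing $A=I$ with $A=-I$ shows that $\Lambda\ge1/2$.

#### Proof of Theorem 3.7

Let $N=\lfloor S/4\rfloor$. For $z\in\mathbb C^N$ define
$$
A(z)=\bigoplus_{j=1}^N\frac{\sigma(z_j)}{\max(1,|z_j|)},\qquad\sigma(u)=\begin{pmatrix}\operatorname{Re}u&\operatorname{Im}u\\ \operatorname{Im}u&-\operatorname{Re}u\end{pmatrix}.
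$$
Then $\|A(z)-A(z')\|\le\max_j|z_j-z_j'|$. Write $P(z)=P(A(z))$. By Fubini's theorem, for almost every seed the inclusions hold for almost every $z$.

Let $c_0$ be a small constant and put $\epsilon=c_0/\Lambda$. Let $D\subset\mathbb C$ be the closed centered disc of radius $1/\epsilon$. Draw $z$ uniformly from $D^N$ and an index $i$ uniformly from $\{1,\dots,N\}$, independently of each other and of the seed.

*Step 1: smoothing.* Let $\xi,\xi'\in\mathbb C^N$ have independent coordinates with density proportional to $(1-|u|^2)_+^4$. For a fixed seed, define the $C^1$ functions
$$
\bar P(z)=\mathbb E_\xi P(z+\epsilon\xi),\qquad b(z)=\mathbb E_{\xi,\xi'}\|P(z+\epsilon\xi)-P(z+\epsilon\xi')\|.
$$
Averaging over the seed gives $\mathbb Eb(z)\le2\Lambda\epsilon=2c_0$ for every $z$.

A directional derivative of $b$ is the expectation of a function bounded by one, multiplied by the score of the smoothing density. The scores of different coordinates are independent and centered, with second moments at most $C/\epsilon^2$. So the full Euclidean gradient satisfies
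$$
|\nabla b(z)|\le C/\epsilon\qquad\text{for every seed and every }z.\tag{11}
$$

The matrix $\bar P(z)$ is within $b(z)$ of some projector. On the set $\{b<1/4\}$, the projector $P^*=\Pi_{>1/2}(\bar P)$ is therefore continuous, and $\|P^*-\bar P\|<1/4$.

*Step 2: the maximum of $b$ on a slice.* Let $b^*$ be the maximum of $b$ as $z_i$ ranges over $D$, with the other coordinates fixed. Apply (F4) to this slice, and split the integral at distance $c_0\epsilon$ from the maximizer. Use (11) on the inner part and Cauchy–Schwarz on the outer part:
$$
b^*\le\frac1{|D|}\int_Db\,dz_i+Cc_0+C\Big(\log\frac2{c_0\epsilon^2}\Big)^{1/2}\Big(\int_D|\nabla_{z_i}b|^2dz_i\Big)^{1/2}.
$$
Since $i$ is uniform, (11) bounds the expectation of the last integral by $C|D|/(\epsilon^2N)$. Thus
$$
\mathbb Eb^*\le Cc_0+\frac{C}{\epsilon^2\sqrt N}\Big(\log\frac2{c_0\epsilon^2}\Big)^{1/2}.\tag{12}
$$

*Step 3: the free blocks barely move.* Let $\mathcal J=\{j:|z_j|<2\}$, so that $\mathbb E|\mathcal J|=4\epsilon^2N$. If $j\notin\mathcal J$, block $j$ of $A(z+\epsilon\xi)$ has eigenvalues $\pm1$, and the rule has no freedom there. By the radial symmetry of $\xi_j$,
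$$
\bar P(z)=\Psi(z)\oplus\bigoplus_{j\notin\mathcal J}\tfrac12\big(I+r_j\,\sigma(z_j/|z_j|)\big).\tag{13}
$$
Here $r_j>0$ depends only on $|z_j|$, and $\Psi$ has size $2|\mathcal J|$.

Fix all moduli $|z_j|$, and let $\partial_j$ denote differentiation in the phase of $z_j$. Rotating every coordinate by an angle $\pm t$ changes $A$ by at most $|t|$ and preserves the law of $\xi$. By Fatou's lemma, for all signs $s_j$,
$$\mathbb E_{\rm seed}\Big\|\sum_js_j\partial_j\Psi\Big\|\le\Lambda.$$
Pass to the Frobenius norm, which costs a factor $\sqrt{2|\mathcal J|}$, and average over the signs using (F3). This gives
$$
\frac1N\sum_j\mathbb E_{\rm seed}\|\partial_j\Psi\|_F\le\frac1{\sqrt N}\,\mathbb E_{\rm seed}\Big(\sum_j\|\partial_j\Psi\|_F^2\Big)^{1/2}\le C\Lambda\sqrt{|\mathcal J|/N}.
$$
Let $\ell$ be the length, in spectral norm, of the curve traced by $\Psi$ as the phase of $z_i$ makes a full tur. The phases are uniform, so
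$$
\mathbb E\ell\le C\Lambda\,\mathbb E\sqrt{|\mathcal J|/N}\le C\Lambda\epsilon=Cc_0.\tag{14}
$$

*Step 4: the obstruction.* We claim that the conditions $i\notin\mathcal J$, $b^*<1/4$ and $\ell<1/4$ cannot all hold. Suppose they do. By Step 1, the ranges of $P^*$ form a real vector bundle over the disc $z_i\in D$. This bundle is trivial, so its restriction to the centered circle through $z_i$ is orientable.

On that circle the bundle splits according to (13).

* The blocks $j\notin\mathcal J$ with $j\ne i$ are constant.
* The $\mathcal J$-block of $P^*$ stays within $3/4$ of its initial value. Projection onto the initial range is then an isomorphism on each fiber, so this summand is trivial.
* At phase $\alpha$, block $i$ is the line spanned by $(\cos\frac\alpha2,\sin\frac\alpha2)$. This is the Möbius bundle.

The direct sum is not orientable, a contradiction.

Markov's inequality, together with (12) and (14), now gives
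$$
1\le4\epsilon^2+4\,\mathbb Eb^*+4\,\mathbb E\ell\le Cc_0+\frac{C}{\epsilon^2\sqrt N}\Big(\log\frac2{c_0\epsilon^2}\Big)^{1/2}.
$$
Fix $c_0$ so that the first term on the right is at most $1/2$. Then $\Lambda^4\log(C\Lambda)\ge cN$, and hence $\Lambda\ge c(N/\log N)^{1/4}$. ∎

#### Proof of Proposition 3.8

Let $n=S-L-1$ and $A=\operatorname{diag}(1,1-2/n,\dots,-1)$. Then $P(A)$ is diagonal, with first entry 1 and last entry 0. So some consecutive pair of its diagonal entries is $(1,0)$.

Obtain $A_1$ by rotating the coordinate pairs $(1,2),(3,4),\dots$ through $\pi/4$. Obtain $A_2$ in the same way from the pairs $(2,3),(4,5),\dots$. Both are at distance $\sqrt2/n$ from $A$.

One of $A_1,A_2$ rotates the pair found above. On that pair, a projector commuting with the rotated matrix is $0$, $I$, or the projector onto a line at angle $\pi/4$ to the axes. Each of these is at distance at least $1/\sqrt2$ from $\operatorname{diag}(1,0)$. Therefore
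$$
\frac1{\sqrt2}\le\mathbb E\|P(A)-P(A_1)\|+\mathbb E\|P(A)-P(A_2)\|\le\frac{2\sqrt2\,\Lambda}{n}.
$$
The constant $2\Lambda$ of the original rule is thus at least $n/2$. ∎
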